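# Multi-Agent Constrained Policy Optimisation with a Sharp Global Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of learning agents are often required to stay safe, and never to get worse, while they train. Gu et al. (2021) showed that both requirements can be met in cooperative constrained Markov games by agents that act independently. Their theorem does not say how good the policies become. Later guarantees for such policies reach only a Nash equilibrium, or contain error terms that need not be small. We give a policy iteration that keeps independent policies, safety and monotonic improvement at every iteration, and also approaches the *global* constrained optimum. Suppose that there are $m$ constraints with Slater margin $\zeta$, that transitions have density at most $D$ with respect to the initial distribution, and that no single state can have occupancy above $\beta$. For a fixed discount factor, the optimality gap after $k$ iterations is
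$$O\!\left(\frac{D}{\zeta k}+\frac{m^{1/4}\sqrt{D\beta}}{\zeta}\right).$$
The second term vanishes when the state distributions have no atoms. We prove that it is optimal in $m$, $D$, $\beta$ and $\zeta$ simultaneously, among all safe and monotone on-policy methods. The order $1/k$ is optimal among such methods without memory.

## 1. Introduction

In safe multi-agent reinforcement learning (MARL), a team maximises a common return while keeping several expected costs below their thresholds. When training takes place on a real system, every intermediate policy is executed. Each one should therefore satisfy the constraints and be no worse than its predecessor. Each should also be a *product* policy, so that the agents can choose their actions without communicating.

The main theorem of Gu et al. (2021) provides these properties. From a feasible start, their sequential trust region iteration produces feasible product policies with non-decreasing return. However, a method that never moves has the same properties, and their iteration can indeed stall.

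For example, let the states be independent and uniform on $[0,1]$, and let the constraints never bind. Two agents receive $1$ if both play $1$, receive $1/2$ if both play $0$, and receive $0$ otherwise. If both start by playing $0$, neither can improve its own surrogate return. The team stays at half of the optimal return. This policy is a Nash equilibrium, so a proof of convergence to equilibrium would not exclude it.

Running a single-agent constrained method on the joint action space does not resolve the difficulty. Such methods stay safe by mixing a little of a new action into the old policy, and a mixture of joint actions is generally not a product policy.

The aim of this paper is to determine how close to the global optimum safe, monotone learning with product policies can get. We make a step small by changing the joint action completely, but on a set of states of small occupancy. Vector balancing selects that set. Our contributions are as follows.

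- **A global guarantee (Theorem 4.4).** All iterates are feasible product policies with non-decreasing return. Their gap to the best feasible correlated, history-dependent policy decreases as $O(1/k)$, down to a floor of order $m^{1/4}\sqrt{D\beta}/\zeta$. The bound has no explicit dependence on the numbers of agents, states or actions. An unsafe initial policy is repaired in a bounded number of steps whenever this floor is small.
- **Matching lower bounds (Theorem 5.2).** No safe and monotone on-policy method has a floor of smaller order, even against deterministic comparators. No memoryless one has a better order in $k$.

Like Gu et al., we assume exact policy evaluation. Unlike them, we need a known density bound $D$. The lower bound shows that a global guarantee must depend on it.

## 2. Related Work

Monotonic improvement through surrogate bounds goes back to conservative policy iteration (Kakade & Langford, 2002) and TRPO (Schulman et al., 2015). Achiam et al. (2017) added constraints, Kuba et al. (2021) introduced sequential multi-agent updates, and Gu et al. (2021) combined the two. We also maximise a certified lower bound on the return subject to certified bounds on the costs. Our density assumption is the uniform stochasticity condition of Munos (2003).

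For constrained games, most subsequent guarantees concern equilibria. Alatur et al. (2023) reach an $\epsilon$-Nash policy through $O(1/\epsilon)$ rounds of feasible best responses. Jordan et al. (2024) give an independent learning method. Jordan & Kamgarpour (2025) obtain $O(\epsilon^{-3})$ iterations with feasible iterates in static potential games, and Li & Azizan (2024) treat state-wise constraints.

The closest work on global optimality with product policies is Chen et al. (2024). They show, as do Alatur et al., that strong duality fails. Their convergence bounds contain either a duality gap or a gap induced by the advantage functions. Our residual term is explicit and of optimal order, and our iterates never violate a constraint. For a single agent, global convergence is known (Liu et al., 2021), including with safe iterates (Ni & Kamgarpour, 2023). Those methods use randomised policies, which become correlated when applied to a team.

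Deterministic policies are known to suffice in atomless constrained MDPs (Feinberg & Piunovskiy, 2019). That existence result does not provide a safe and monotone route to them. Our rounding step uses the purification theorem of Dvoretzky et al. (1951) and the colourful form, due to Ambrus & Bozzai (2023), of the discrepancy theorem of Spencer (1985). Switching a control on a small set is also used in binary optimal control (Hahn et al., 2023). The use of Hadamard matrices for discrepancy lower bounds is classical; see Spencer (1985).

## 3. Problem Formulation

A constrained Markov game has $n$ agents, a standard Borel state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. It has a transition kernel $p$, an initial distribution $\rho^0$ and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$.

The agents share a reward $R(s,a)\in[0,1]$. We list the constraints of all agents together, as costs $C_j(s,a)\in[0,1]$ with thresholds $c_j$, for $j=1,\dots,m$. Gu et al. consider the case in which each cost depends on the state and on one agent's action. All functions are measurable.

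A *general* policy $\sigma$ may use the whole history and shared randomness. A stationary policy $\pi$ is a *product* policy if $\pi(a|s)=\prod_i\pi^i(a^i|s)$. Every deterministic stationary policy is a product policy.

Let $J(\sigma)$ and $J_j(\sigma)$ be the expected discounted reward and costs, and put
$$f_0(\sigma)=(1-\gamma)J(\sigma),\qquad f_j(\sigma)=(1-\gamma)\big(c_j-J_j(\sigma)\big),\qquad f=(f_0,\dots,f_m).$$
A policy is **feasible** if $f_j\ge0$ for all $j\ge1$. Our benchmark is
$$f^*=\sup\{f_0(\sigma):\sigma\text{ is a feasible general policy}\}.$$

The occupancy measure $d_\sigma$ is $(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$. We use the same symbol for its state marginal. The vector $f(\sigma)$ is an affine function of $d_\sigma$. Three parameters describe the game.

1. **Density bound $D$.** For all $s,a$, we have $p(\cdot|s,a)\le D\rho^0$.
2. **Atom bound $\beta$.** For all $\sigma,s$, we have $d_\sigma(\{s\})\le\beta$.
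3. **Slater margin $\zeta\in(0,1]$.** Some general policy $\sigma^\circ$ has $f_j(\sigma^\circ)\ge\zeta$ for all $j\ge1$.

The first condition implies $D\ge1$ and
$$\rho^0/H\le d_\sigma\le D\rho^0\quad\text{for every }\sigma.\tag{1}$$
Every finite game in which $\rho^0$ has full support has a finite $D$. If $\rho^0$ is uniform, we may take $\beta=D/|\mathcal S|$. If $\rho^0$ has no atoms, we may take $\beta=0$. Our algorithm is given $D$ and $\beta$, but neither $\zeta$ nor $\sigma^\circ$.

For stationary $\pi$, let $Q_\pi$, $V_\pi$ and $A_\pi=Q_\pi-V_\pi$ be the $\mathbb R^{m+1}$-valued value and advantage functions of the signal $r=(R,-C_1,\dots,-C_m)$. Then $\|A_\pi(s,a)\|_\infty\le H$. We use the following standard identity.

**Lemma 3.1 (Performance difference; Kakade & Langford, 2002).** *For stationary $\pi$ and general $\sigma$, we have $f(\sigma)-f(\pi)=\int A_\pi\,\mathrm dd_\sigma$.*

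## 4. Multi-Agent Constrained Policy Switching

We first bound the effect of changing the joint action on a set of states. We then turn the bound into a policy iteration and state its guarantee.

### 4.1 Switching Plans and Their Surrogates

**Definition 4.1.** A *plan* is a function $\xi:\mathcal S\times\mathcal A\to[0,1]$ with $\sum_a\xi(s,a)\le1$ for every $s$. Its *mass* and *surrogate* at a stationary policy $\pi$ are
$$w(\xi)=\int\sum_a\xi(s,a)\,d_\pi(\mathrm ds),\qquad L(\xi)=\int\sum_a\xi(s,a)A_\pi(s,a)\,d_\pi(\mathrm ds).$$
A plan is *pure* if it takes only the values $0$ and $1$. In that case, $\pi^\xi$ plays $a$ at the states where $\xi(s,a)=1$, and follows $\pi$ elsewhere.

If $\pi$ is a product policy, then so is $\pi^\xi$. The max-KL distance between them may be infinite, so the bounds of Gu et al. do not control this step. The next lemma does. Throughout, let
$$\kappa=DH^2.$$

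**Lemma 4.2.** *For every stationary $\pi$ and pure plan $\xi$,*
$$\|f(\pi^\xi)-f(\pi)-L(\xi)\|_\infty\le\kappa\,w(\xi)^2.$$

Pure plans do not form a convex set, so we optimise over all plans and round afterwards. Let $K$ be the absolute constant of the vector balancing theorem stated in Appendix A, and put
$$b=\big(2K\sqrt{m+2}+1\big)\beta.$$

**Lemma 4.3.** *For every stationary $\pi$ and plan $\xi$, there is a pure plan $\hat\xi$ with*
$$\|L(\hat\xi)-L(\xi)\|_\infty\le Hb,\qquad |w(\hat\xi)-w(\xi)|\le b.$$

Both lemmas are proved in Appendix A. Define
$$\Phi(w)=Hb+\kappa(w+b)^2,\qquad \ell_j(\xi)=f_j(\pi)+L_j(\xi)-\Phi(w(\xi)).$$
Each $\ell_j$ is concave in $\xi$. Together, the two lemmas give the certificate
$$f_j(\pi^{\hat\xi})\ge\ell_j(\xi),\qquad j=0,\dots,m.\tag{2}$$

### 4.2 Safe Policy Iteration with a Global Guarantee

> **Algorithm 1: Safe Multi-Agent Policy Switching**
>
> Start from a product policy $\pi_0$. For $k=0,1,\dots$:
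>
> 1. Compute $f(\pi_k)$, $d_{\pi_k}$ and $A_{\pi_k}$. Form the functions $\ell_j$ at $\pi=\pi_k$.
> 2. If $\pi_k$ is feasible, maximise $\ell_0(\xi)$ subject to $\ell_0(\xi)\ge f_0(\pi_k)$ and $\ell_j(\xi)\ge0$ for all $j\ge1$.
> 3. Otherwise, maximise $\min_{j\ge1}\ell_j(\xi)$ subject to $\min_{j\ge1}\ell_j(\xi)\ge\min_{j\ge1}f_j(\pi_k)$.
> 4. If no plan meets the constraints, set $\pi_{k+1}=\pi_k$. Otherwise, round a maximiser $\xi$ by Lemma 4.3 and set $\pi_{k+1}=\pi_k^{\hat\xi}$.

The maxima are attained, because the plans form a weak\* compact subset of $L^\infty(d_{\pi_k})^{\mathcal A}$ on which $w$ and $L$ are continuous. In a finite game, each step solves one convex programme. It has one variable for each entry of the joint advantage table, which the iteration of Gu et al. also computes. The update is centralised, but execution needs neither communication nor shared randomness.

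**Theorem 4.4.** *All iterates of Algorithm 1 are product policies, and the following hold.*

1. *If $\pi_k$ is feasible, then $\pi_{k+1}$ is feasible and $J(\pi_{k+1})\ge J(\pi_k)$. This part does not need a Slater margin.*
2. *If $\pi_0$ is feasible, then for every $k\ge1$,*
$$f^*-f_0(\pi_k)\le\max\left\{\frac{128\,DH^2}{\zeta k},\ \frac{16\sqrt{DH^3b}}{\zeta}\right\}.\tag{3}$$
*The second term is $O\big(H^{3/2}m^{1/4}\sqrt{D\beta}/\zeta\big)$.*
3. *If $8\sqrt{DH^3b}\le\zeta$, then for any $\pi_0$, the policy $\pi_k$ is feasible for all $k\ge32DH^2/\zeta$.*

The proof is in Appendix B. Part 1 is the conclusion of the theorem of Gu et al., and parts 2 and 3 go beyond it. The hypothesis of part 3 holds whenever the second term of (3) is below the trivial bound $1$.

The proof of part 2 bounds the progress made from an arbitrary feasible policy. Any other safe and monotone update can therefore be inserted between our steps without affecting (3). Examples are a sweep of Gu et al. or a feasible best response.

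### 4.3 Consequences

When $\beta=0$, the returns converge to the global constrained optimum at rate $O(1/k)$.

When $\beta$ is large, (3) may be uninformative, but a little shared randomness restores it. Append $B$ fresh uniform bits to each state. This leaves $D$, $\zeta$ and $f^*$ unchanged, and divides $\beta$ by $2^B$. Hence $2\log_2(1/\epsilon)+O(1)$ shared bits per step suffice for accuracy $\epsilon$. The additive constant depends on $D$, $H$, $m$ and $\zeta$.

The floor in (3) is much larger than what product policies lose in expressive power.

**Proposition 4.5.** *If $\mathcal S$ is finite and $\Phi(m\beta)\le\zeta$, then some feasible deterministic stationary policy has $f_0\ge f^*-2\Phi(m\beta)/\zeta$.*

This is also proved in Appendix B. For fixed $\gamma$ and $D\beta m^{3/2}\le1$, the loss is $O(\sqrt m\,\beta/\zeta)$, which is linear in $\beta$. We show next that safe and monotone *learning* must nevertheless lose order $\sqrt\beta$ in the worst case.

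## 5. Lower Bounds

Let $\mathcal G$ be the class of games with given $\gamma$, $m$, density bound $D$ and atom bound $\beta$. The *report* of a policy $\pi$ is the pair $(d_\pi,Q_\pi)$, with $Q_\pi$ given at every state and joint action. A method also knows the state and action spaces, $\rho^0$, the thresholds and the parameters of $\mathcal G$.

**Definition 5.1.** An *on-policy method* chooses a product policy $\pi_{k+1}$ as a function of $\pi_0,\dots,\pi_k$ and their reports.

- It is *admissible* if its iterates are feasible and have non-decreasing return, in every game of $\mathcal G$ and from every feasible product policy.
- It is *memoryless admissible* if each step applies a map of the current policy and report alone, and that map preserves feasibility and does not decrease the return at any feasible product policy of any game in $\mathcal G$.

Internal randomness is covered when the guarantee holds for each outcome, as it does for the random order of agents in Gu et al. Their iteration uses only the current report. Algorithm 1 is memoryless admissible.

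**Theorem 5.2.** *Let $\gamma=1/2$, $m\ge4$, $D\ge3$ and $0<\zeta\le1/144$. In each case below, there are a two-agent game in $\mathcal G$ with Slater margin $\zeta$ and feasible deterministic policies $\pi_0,\pi^\dagger$ with the stated property.*

*(a) Suppose that $0<D\beta\le\min\{10^{-6}m^{-3/2},\ \zeta^2m^{-1/2}\}$. Every admissible method started at $\pi_0$ satisfies*
$$f_0(\pi^\dagger)-f_0(\pi_k)\ge10^{-7}\,\frac{m^{1/4}\sqrt{D\beta}}{\zeta}\qquad\text{for all }k.$$

*(b) Fix any $\beta\ge0$ and $k\ge1$. Every memoryless admissible method started at $\pi_0$ satisfies*
$$f_0(\pi^\dagger)-f_0(\pi_k)\ge\frac1{5000\,k}.$$

The proof is in Appendix C. All costs in the construction depend only on the state and one agent's action, so the games have the form studied by Gu et al. Part (a) remains true if the method also knows the rewards, the costs and $\zeta$.

The square root comes from two opposing restrictions. A step that switches few states cannot keep all the constraints balanced, because states cannot be divided and independent randomisation causes miscoordination. A step that switches many states has a second-order effect that the reports do not reveal. In our construction, every step meets one of these two obstacles.

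## 6. Conclusion

We strengthened the safety and monotonicity theorem of Gu et al. to a finite-time global guarantee within the same policy class, under a bound on the transition density. The limiting error is optimal in the number of constraints, the density bound, the atom size and the Slater margin. The order $1/k$ is optimal without memory.

We do not claim that the powers of $H$, or the factor $D/\zeta$ in the first term of (3), are optimal. Our lower bounds use at least four constraints and a start at which they are tight. Starts with a large safety margin may allow a smaller floor.

## A. Proofs of Preliminary Results

**Proof of Lemma 3.1.** Given the history up to $(s_t,a_t)$, the conditional mean of $r(s_t,a_t)+\gamma V_\pi(s_{t+1})-V_\pi(s_t)$ is $A_\pi(s_t,a_t)$. Multiply by $(1-\gamma)\gamma^t$, take expectations under $\sigma$, and sum over $t$. The terms in $V_\pi$ telescope. ∎

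**Proof of Lemma 4.2.** Fix one coordinate of $f$. Let $\pi'=\pi^\xi$, and let $E$ be the set of switched states, so that $d_\pi(E)=w:=w(\xi)$. Write $P_\pi$ for the state transition operator of $\pi$, and put $U=V_{\pi'}-V_\pi$. The Bellman equations give
$$h:=(I-\gamma P_{\pi'})U=\sum_a\pi'(a|\cdot)A_\pi(\cdot,a),\qquad h':=(I-\gamma P_\pi)U=-\sum_a\pi(a|\cdot)A_{\pi'}(\cdot,a).$$
Both functions vanish outside $E$. Moreover, $|h'|\le H$ and $\int h\,\mathrm dd_\pi=L(\xi)$.

Since $U=\sum_t\gamma^tP_\pi^th'$, we have
$$f(\pi')-f(\pi)=\int h'\,\mathrm dd_\pi,\qquad \int|U|\,\mathrm d\rho^0\le H\int|h'|\,\mathrm dd_\pi\le H^2w.$$
The measures $P_{\pi'}(s,\cdot)$ and $P_\pi(s,\cdot)$ have $\rho^0$-densities in $[0,D]$, and they coincide for $s\notin E$. Therefore
$$|h'-h|=\gamma|(P_{\pi'}-P_\pi)U|\le DH^2w\,\mathbf 1_E.$$
Integrating against $d_\pi$ proves the lemma. ∎

The next proof uses two published results.

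- **Purification** (Dvoretzky et al., 1951). Let $\nu_1,\dots,\nu_q$ be finite atomless signed measures. Let $(x_o)$ be finitely many non-negative measurable functions that sum to $1$. There is a measurable partition $(S_o)$ with $\nu_l(S_o)=\int x_o\,\mathrm d\nu_l$ for all $l$ and $o$.
- **Vector balancing** (Ambrus & Bozzai, 2023, Theorem 1.5). There is an absolute constant $K$ with the following property. If $V_1,\dots,V_N\subset[-1,1]^q$ and $0\in\sum_i\operatorname{conv}V_i$, then there are $v_i\in V_i$ with $\|\sum_iv_i\|_\infty\le K\sqrt q$.

**Proof of Lemma 4.3.** At each state, the options are the joint actions $a$, with weights $\xi(s,a)$, and the option "keep", with the remaining weight. Define vectors in $[-1,1]^{m+2}$ by
$$\varphi(s,a)=\big(A_\pi(s,a)/H,\ 1\big),\qquad\varphi(s,\text{keep})=0,$$
and let $\bar\varphi(s)$ be their weighted mean. It suffices to choose options $o(s)$ such that
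$$\Big\|\int\big(\varphi(s,o(s))-\bar\varphi(s)\big)\,d_\pi(\mathrm ds)\Big\|_\infty\le b.$$
We split the state space into three parts.

Outside the countable set of atoms of $d_\pi$, apply purification to the measures $\varphi_l(s,o)\,d_\pi(\mathrm ds)$, for all coordinates $l$ and options $o$. This part contributes no error.

Next, choose a finite set $Y$ of atoms such that the remaining atoms have total mass at most $\beta$. On those remaining atoms choose "keep". They contribute an error of at most $\beta$. If $\beta=0$, there are no atoms and the proof is complete.

Finally, for $s\in Y$ let
$$V_s=\Big\{\frac{d_\pi(\{s\})}{2\beta}\big(\varphi(s,o)-\bar\varphi(s)\big):o\text{ has positive weight at }s\Big\}.$$
Each $V_s$ lies in $[-1,1]^{m+2}$ and has $0$ in its convex hull. Vector balancing selects options on $Y$ with error at most $2K\sqrt{m+2}\,\beta$. The three errors sum to at most $b$. ∎

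**Remark A.1.** If $\mathcal S$ is finite, we may take $Y=\mathcal S$. The option chosen at each state then has positive weight.

## B. Results for Algorithm 1

**Lemma B.1.** *Let $\pi$ be stationary, let $\sigma$ be general, and let $0\le\alpha\le1/(DH)$. There is a plan with $w(\xi)=\alpha$ and $L(\xi)=\alpha\big(f(\sigma)-f(\pi)\big)$.*

**Proof.** By (1), the state marginals satisfy $d_\sigma\le DH\,d_\pi$. Let $\xi(\cdot,a)$ be $\alpha$ times the density of $d_\sigma(\cdot,a)$ with respect to the state marginal $d_\pi$. Then $\sum_a\xi(s,a)\le1$ outside a null set, on which we set $\xi=0$. The mass is $\alpha$, and Lemma 3.1 gives the surrogate. ∎

**Proof of Theorem 4.4.** Pure plans preserve product policies. Part 1 follows from (2) and the constraints in step 2.

*Part 2.* Fix a feasible general policy $\sigma$, and let $\Delta_k=f_0(\sigma)-f_0(\pi_k)\le1$. By part 1, this sequence is non-increasing. Consider an iteration $l$ at which
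$$\Delta:=\Delta_l>16\sqrt{\kappa Hb}/\zeta.\tag{4}$$
Let $\sigma'$ toss a coin at the start, and follow $\sigma^\circ$ with probability $\Delta/2$ and $\sigma$ otherwise. Then
$$f_0(\sigma')\ge f_0(\pi_l)+\Delta/2,\qquad f_j(\sigma')\ge\Delta\zeta/2\quad(j\ge1).$$
Apply Lemma B.1 to $\sigma'$ with $\alpha=\Delta\zeta/(32\kappa)\le1/(DH)$. By (4),
$$Hb\le\frac{\Delta^2\zeta^2}{256\kappa}=\frac{\alpha\Delta\zeta}8.$$
In particular $b\le\alpha$, so $\kappa(\alpha+b)^2\le4\kappa\alpha^2=\alpha\Delta\zeta/8$. Hence $\Phi(\alpha)\le\alpha\Delta\zeta/4$, and the plan satisfies
$$\ell_j\ge(1-\alpha)f_j(\pi_l)+\frac{\alpha\Delta\zeta}2-\frac{\alpha\Delta\zeta}4\ge0\quad(j\ge1),\qquad\ell_0\ge f_0(\pi_l)+\frac{\alpha\Delta}4.$$
This plan meets the constraints of step 2, so the maximiser does at least as well. By (2),
$$\Delta_{l+1}\le\Delta_l-\frac{\zeta\Delta_l^2}{128\kappa}.$$

If (4) holds at $l=k$, then it holds at every $l\le k$. In that case $1/\Delta_{l+1}\ge1/\Delta_l+\zeta/(128\kappa)$ for all $l<k$, and so $\Delta_k\le128\kappa/(\zeta k)$. Thus $\Delta_k$ is always at most the right-hand side of (3). Taking the supremum over $\sigma$ proves part 2.

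*Part 3.* Suppose that $\pi_k$ is infeasible. By part 1, so are all earlier iterates. For $l\le k$, put $\Gamma_l=\zeta-\min_{j\ge1}f_j(\pi_l)$. Then $\zeta<\Gamma_l\le1$, where the upper bound follows from $f_j(\sigma^\circ)-f_j(\pi_l)\le1$.

Apply Lemma B.1 to $\sigma^\circ$ with $\alpha=\Gamma_l/(16\kappa)$. The hypothesis gives $Hb\le\zeta^2/(64\kappa)\le\alpha\Gamma_l/4$. Hence $b\le\alpha$ and $\Phi(\alpha)\le\alpha\Gamma_l/2$. For every $j\ge1$,
$$\ell_j\ge(1-\alpha)(\zeta-\Gamma_l)+\alpha\zeta-\frac{\alpha\Gamma_l}2=\zeta-\Gamma_l+\frac{\Gamma_l^2}{32\kappa}.$$
Step 3 and (2) give $\Gamma_{l+1}\le\Gamma_l-\Gamma_l^2/(32\kappa)$ for $l<k$. As before, $1/\zeta>1/\Gamma_k\ge k/(32\kappa)$. Therefore $k<32\kappa/\zeta$. ∎

**Proof of Proposition 4.5.** Write $\phi=\Phi(m\beta)$, and tighten the constraints to $f_j\ge\phi$. Mixing feasible policies with $\sigma^\circ$, with weight $\phi/\zeta$ on the latter, shows that the tightened problem is feasible and has value at least $f^*-\phi/\zeta$.

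A feasible finite discounted MDP with $m$ constraints has an optimal stationary policy that randomises in at most $m$ states (Altman, 1999, Chapter 3). Let $\pi$ be such a policy on the joint action space. Set $\xi(s,a)=\pi(a|s)$ at its randomising states, and $\xi=0$ elsewhere. Then $L(\xi)=0$ and $w(\xi)\le m\beta$.

By Remark A.1, $\pi^{\hat\xi}$ is deterministic. By (2), it is feasible and has $f_0\ge f^*-\phi/\zeta-\phi\ge f^*-2\phi/\zeta$. ∎

## C. Proofs of the Lower Bounds

### C.1 The Base Game

Let $M\ge2$ be the power of two with $m/4<M\le m/2$. Let $W$ be an $M\times M$ Hadamard matrix whose first row consists of ones, and let $\tau$ be its second row. Then $W\tau$ has second coordinate $M$ and all other coordinates zero. Also $\|We\|_\infty\ge\|e\|_2$ for every $e\in\mathbb R^M$.

**States.** For an even integer $N$, let $X=\{\pm1\}\times[M]\times[N]$ and $\beta_0=1/|X|$. We denote the first two coordinates of $s\in X$ by $\chi$ and $t$. We write $\langle\cdot\rangle$ for the uniform average over $X$. The state space consists of $X$ and two further copies of it, called *crash* and *sink*. The distribution $\rho^0$ is uniform on their union.

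**Actions and transitions.** Agent 1 can *stay*, *go* or *retreat*. Agent 2 can *stay* or *go*. A *mismatch* occurs when exactly one of them goes.

From $X$, with probability $1/2$ the next state is uniform on $X$. Otherwise it is uniform on the crash copy after a mismatch, and uniform on the sink copy if there was none. From a crash or sink state, the next state is uniform on the sink copy.

**Rewards and costs.** Fix parameters $\varepsilon\in(0,1]$ and $\delta\in[0,1/M]$, and put
$$z=36\zeta\le\tfrac14,\qquad g=\varepsilon z,\qquad T_i(s)=\chi W_{it}-\delta M\,\mathbf 1[i=2].$$
The constraints are indexed by $(i,\pm)$ with $i\in[M]$. We repeat one of them if necessary to obtain exactly $m$. Set $R=\frac12+\psi_0/8$ and $C_j=\frac12-\psi_j/8$, where $\psi$ is defined as follows.

- On sink states, $\psi=0$.
- On crash states, $\psi_0=0$ and $\psi_j=-4$ for all $j\ge1$.
- On $X$, with indicators referring to the action of agent 1,
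$$\psi_0=(\chi+\varepsilon)\mathbf 1[\text{go}]-\mathbf 1[\text{retreat}],\qquad\psi_{i,\pm}=(\pm T_i+g)\mathbf 1[\text{go}]+z\,\mathbf 1[\text{retreat}].$$

Note that $\|\psi\|_\infty\le3$ on $X$. Let $\pi_0$ be the policy in which both agents always stay. Choose the thresholds so that $f_j(\pi_0)=0$ for all $j\ge1$. We call this game $G$. It has density bound $3$ and atom bound $\beta_0$. Actions outside $X$ have no effect.

**Values.** For a product policy $\pi$ and $s\in X$, let $x(s)$ and $y(s)$ be the probabilities that agent 1 goes and retreats. Let $q(s)$ be the probability of a mismatch. Write $\bar x,\bar y,\bar q$ for their averages. By independence, $q$ is a convex combination of $x$ and $1-x$, so
$$q\ge\min\{x,1-x\}.\tag{5}$$
Define a vector-valued function $h_\pi$ on $X$, and its average, by
$$h_{\pi,0}=(\chi+\varepsilon)x-y,\qquad h_{\pi,(i,\pm)}=(\pm T_i+g)x+zy-q,\qquad F(\pi)=\langle h_\pi\rangle.$$
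Then $\|h_\pi\|_\infty\le4$. The value function of the signal $\psi$ satisfies $V=h_\pi+\langle V\rangle/4$ on $X$. Hence $\langle V\rangle=\frac43F(\pi)$, and
$$f(\pi)-f(\pi_0)=\tfrac12\cdot\tfrac18\cdot\tfrac13\cdot\tfrac43\,F(\pi)=F(\pi)/36.\tag{6}$$
The policy that always plays (retreat, stay) has $F_j=z$ for all $j\ge1$. Thus $G$ has Slater margin $\zeta$.

For $t'\in[M]$, put $e_{t'}=\langle x\chi\mathbf 1[t=t']\rangle$. Then $\langle xT_i\rangle$ is the $i$-th coordinate of $W(e-\delta\bar x\tau)$. The first coordinate equals $\langle x\chi\rangle$.

**Lemma C.1.** *If $\pi$ is feasible in $G$ and $F_0(\pi)\ge0$, then*
$$\bar y\le2\varepsilon\bar x,\qquad\|W(e-\delta\bar x\tau)\|_\infty+\bar q\le3g\bar x,\qquad F_0(\pi)\le2\varepsilon\bar x,\qquad F_{1,+}(\pi)\le6g\bar x.$$

**Proof.** Feasibility means that $|\langle xT_i\rangle|+\bar q\le g\bar x+z\bar y$ for every $i$. Together with $F_0\ge0$, this gives
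$$\bar y\le\langle x\chi\rangle+\varepsilon\bar x\le(g+\varepsilon)\bar x+z\bar y.$$
Since $z\le1/4$, we obtain $\bar y\le2\varepsilon\bar x$, and so $g\bar x+z\bar y\le3g\bar x$. This proves the first two claims. Finally, $F_0\le\langle x\chi\rangle+\varepsilon\bar x\le2\varepsilon\bar x$ and $F_{1,+}\le\langle x\chi\rangle+g\bar x+z\bar y\le6g\bar x$. ∎

### C.2 Games with the Same Report

Fix a product policy $\pi$. Let $u:X\times\mathcal A^1\to[-1,1]$ and $v:X\to\mathbb R$ satisfy
$$\begin{gathered}\sum_{a^1}\pi^1(a^1|s)u(s,a^1)=0,\qquad\langle v\rangle=0,\qquad\langle|v|\rangle\le2,\qquad1+u(s,a^1)v(s')\ge0,\\ \|v\|_\infty\le D/3,\qquad\big\langle\max_{a^1}|u(\cdot,a^1)|\big\rangle\|v\|_\infty\le1,\qquad\|\langle vh_\pi\rangle\|_\infty\le4.\end{gathered}\tag{7}$$
Form $G[u,v]$ from $G$ by two changes at the states $s\in X$. Conditional on returning to $X$, the next state now has density $1+u(s,a^1)v(\cdot)$ with respect to the uniform law. The signal becomes $\psi-\frac14u(s,a^1)\langle vh_\pi\rangle$.

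**Lemma C.2.** *The game $G[u,v]$ has density bound $D$ and atom bound $\beta_0$, and $\pi$ has the same report in it as in $G$. For a product policy $\pi'$, put $\eta=h_{\pi'}-h_\pi$ and $u'(s)=\sum_{a^1}\pi'^1(a^1|s)u(s,a^1)$. Then, for some scalar $\theta\ge1/6$,*
$$36\big(f^{G[u,v]}(\pi')-f(\pi)\big)=F(\pi')-F(\pi)+\theta\,\langle u'\rangle\langle v\eta\rangle.\tag{8}$$

**Proof.** The new signal lies in $[-4,4]^{m+1}$, so rewards and costs remain in $[0,1]$. Transitions into $X$ have $\rho^0$-density at most $\frac32(1+D/3)\le D$. All other transitions have density at most $3$.

Under any policy, one step multiplies the largest density of the state on $X$ by at most
$$\tfrac12\Big(1+\big\langle\max_{a^1}|u|\big\rangle\|v\|_\infty\Big)\le1.$$
The law of the state is uniform within each of the other two copies. This gives the atom bound.

Since $u$ has mean zero under $\pi$, the state chain and mean signal of $\pi$ are unchanged. So are $d_\pi$ and $V_\pi$. We measure values in units of $\psi$. Then $Q_\pi$ changes by
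$$-\tfrac14u\langle vh_\pi\rangle+\tfrac14u\langle vV_\pi\rangle=0,$$
because $V_\pi-h_\pi$ is constant on $X$ and $\langle v\rangle=0$.

Let $U=V_{\pi'}-V_\pi$ in $G[u,v]$. It vanishes outside $X$. On $X$, the mean of $A_\pi$ under $\pi'$ is $\eta$, so
$$U=\eta+\tfrac14\big(\langle U\rangle+u'\langle vU\rangle\big).$$
Multiplying by $v$ and averaging gives $\frac14\langle vU\rangle=\theta\langle v\eta\rangle$, where $\theta=1/(4-\langle vu'\rangle)\ge1/6$. Averaging the equation itself then gives $\frac34\langle U\rangle=\langle\eta\rangle+\theta\langle u'\rangle\langle v\eta\rangle$. Finally, $f^{G[u,v]}(\pi')-f(\pi)=\langle U\rangle/48$, which yields (8). ∎

### C.3 Proof of Theorem 5.2(a)

Take the smallest even $N$ with $\beta_0\le\beta$. Since $1/\beta\ge4M$, we have $\beta_0\ge\beta/2$. Set
$$g=\frac{M^{1/4}\sqrt{D\beta_0}}{400},\qquad\varepsilon=\frac gz,\qquad\delta=\frac{4g}{\sqrt M}.$$
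The assumed bounds on $D\beta$ imply
$$\varepsilon\le1,\qquad\delta M\le1,\qquad g<1/1152,\qquad M\beta_0\le g/2.$$

**A good deterministic policy exists.** Let $n_0$ be an integer nearest to $\delta/(4\beta_0)=\delta MN/2$, so that $0\le n_0\le N/2$. Among the $N$ states with given $(\chi,t)$, let both agents go on exactly $N/2+n_0\chi\tau_t$ states, and stay on the rest. Call this policy $\pi^\dagger$.

It has $\bar x=1/2$, $\bar y=\bar q=0$ and $e=2n_0\beta_0\tau$. Hence $e-\delta\bar x\tau$ is a multiple of $\tau$ whose coefficient has absolute value at most $\beta_0$. It follows that $\langle x\chi\rangle=0$ and $|\langle xT_i\rangle|\le M\beta_0\le g\bar x$ for every $i$. So $\pi^\dagger$ is feasible and $F_0(\pi^\dagger)=\varepsilon/2$. By (6),
$$f_0(\pi^\dagger)-f_0(\pi_0)=\frac{g}{2592\,\zeta}\ge\frac{m^{1/4}\sqrt{D\beta}}{800\cdot2592\,\zeta}\ge10^{-7}\,\frac{m^{1/4}\sqrt{D\beta}}\zeta.$$

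It remains to show that every iterate of an admissible method in $G$ agrees with $\pi_0$ on $X$. Suppose that this holds up to iteration $k$. Let $x,y,q,e$ describe $\pi'=\pi_{k+1}$, to which Lemma C.1 applies. Assume, for a contradiction, that $\bar x>0$. Put $x^\circ=\mathbf 1[x>1/2]$. By (5), we have $|x-x^\circ|\le q$.

**The step must be small.** Let $Z=\{s\in X:\chi=-1,\ x(s)>1/2\}$ and $\mu=\langle\mathbf 1_Z\rangle$. Lemma C.1 gives
$$\mu\ge\frac{\bar x-\langle x\chi\rangle}2-\bar q\ge\frac{\bar x}2-3g\bar x\ge\frac{\bar x}4.$$
Set
$$\lambda=\min\{D/3,\ 1/\mu\},\qquad u=\mathbf 1_Z\,\mathbf 1[\text{go}],\qquad v=\lambda(\mathbf 1_Z-\mu).$$
Conditions (7) hold at each of $\pi_0,\dots,\pi_k$, all of which have $h_\pi=0$. The method therefore receives the same reports in $G[u,v]$ and also outputs $\pi'$ there. Hence $\pi'$ is feasible in $G[u,v]$. This game has the same rewards and costs as $G$. By (8), it also has Slater margin $\zeta$.

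On $Z$ we have $x>1/2$ and $y<1/2$, so
$$\eta_{1,+}=(-1+g)x+zy-q\le-\tfrac38+\tfrac18=-\tfrac14.$$
Since $\langle\eta_{1,+}\rangle=F_{1,+}(\pi')\ge0$, it follows that $\langle v\eta_{1,+}\rangle\le-\lambda\mu/4$. Also $\langle u'\rangle\ge\mu/2\ge\bar x/8$. By (8) and Lemma C.1, feasibility in $G[u,v]$ requires
$$0\le6g\bar x-\frac16\cdot\frac{\bar x}8\cdot\frac{\lambda\mu}4.$$
Thus $\min\{D\mu/3,1\}=\lambda\mu\le1152g<1$. This gives $\bar x\le4\mu\le13824\,g/D$, and so
$$\delta\bar x\le\frac{55296\,g^2}{D\sqrt M}\le\frac{\beta_0}2.\tag{9}$$

**A small step cannot be balanced.** Define $e^\circ$ from $x^\circ$ in the same way that $e$ is defined from $x$. Then $e^\circ\in\beta_0\mathbb Z^M$ and $\|e-e^\circ\|_2\le\|e-e^\circ\|_1\le\bar q$. By (9), every coordinate of $e^\circ-\delta\bar x\tau$ has absolute value at least $\delta\bar x$. Therefore
$$4g\bar x=\sqrt M\,\delta\bar x\le\|e^\circ-\delta\bar x\tau\|_2\le\|W(e-\delta\bar x\tau)\|_\infty+\bar q\le3g\bar x,$$
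which is a contradiction.

Hence $\bar x=0$, and Lemma C.1 gives $\bar y=\bar q=0$. Both agents stay at every state of $X$, which completes the induction. ∎

### C.4 Proof of Theorem 5.2(b)

Take $\delta=0$, $\varepsilon=1/(68k)$ and an even $N$ with $\beta_0\le\beta$. If $\beta=0$, replace $[N]$ by $[0,1]$ with Lebesgue measure. Sections C.1 and C.2 then hold with $\beta_0=0$. Let $\pi^\dagger$ be the policy in which both agents always go. It is feasible and has $F_0(\pi^\dagger)=\varepsilon$.

Run the method in $G$. Consider consecutive iterates $\pi=\pi_l$ and $\pi'=\pi_{l+1}$, and put $w_l=\bar x_{l+1}-\bar x_l$. The functions $u=\mathbf 1[\text{go}]-x_l$ and $v=\pm\chi$ satisfy (7) at $\pi$, and $\langle u'\rangle=w_l$. Moreover,
$$\langle\chi\eta_0\rangle=w_l+\varepsilon\langle\chi(x_{l+1}-x_l)\rangle-\langle\chi(y_{l+1}-y_l)\rangle.$$
Lemma C.1, applied to both iterates, gives $|\langle\chi\eta_0\rangle|\ge|w_l|-5\varepsilon$.

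Choose the sign of $v$ so that $\langle u'\rangle\langle v\eta_0\rangle\le0$. The policy $\pi$ is feasible in $G[u,v]$ and has the same report there. The same step therefore produces $\pi'$ in that game, and it cannot decrease the return. By (8),
$$F_0(\pi_{l+1})-F_0(\pi_l)\ge\tfrac16|w_l|\big(|w_l|-5\varepsilon\big).$$

Let $\Lambda=\sum_{l<k}|w_l|\ge\bar x_k$. Summing over $l$, and using Lemma C.1 and the Cauchy–Schwarz inequality, we obtain
$$2\varepsilon\Lambda\ge F_0(\pi_k)\ge\tfrac16\big(\Lambda^2/k-5\varepsilon\Lambda\big).$$
Hence $\Lambda\le17\varepsilon k=1/4$, and so $F_0(\pi_k)\le\varepsilon/2$. By (6),
$$f_0(\pi^\dagger)-f_0(\pi_k)\ge\frac\varepsilon{72}=\frac1{4896\,k}\ge\frac1{5000\,k}.\qquad∎$$
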